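\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Direct Proof of the Semi-infinite Reformulation of Wasserstein
Distributionally Robust Inverse Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
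Inverse multiobjective optimization estimates the parameters of a decision
making problem with several objectives from observed decisions. To protect the
estimate against unreliable data, Dong and Zeng minimize the worst expected
loss over a Wasserstein ball. Their main theorem converts this problem
(WRO-IMOP) into a semi-infinite program with bounded variables, by way of conic
duality for measures. The shortest alternative we know uses Legendre
biconjugation. In this paper we prove the theorem by writing down an optimal
multiplier, as an infimum of quotients, and verifying it by mixing two
$N$-point distributions. The proof invokes no duality or separation theorem,
and the bounds on the variables can be read off the formula. It needs only a
bounded measurable loss, so the strong convexity and perturbation assumptions
of the original theorem can be dropped.
\end{abstract}

\section{Introduction}

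A decision maker usually balances several criteria, such as the risk and the
return of a portfolio. An observer who sees the resulting decisions
$\y_1,\dots,\y_N$ may want to recover the parameter $\theta$ of the model behind
them. This is the inverse multiobjective optimization problem (IMOP)
\cite{DZ18}. When the observations are few or noisy, minimizing the empirical
loss can give a poor estimate. Dong and Zeng \cite{DZ20} therefore minimize the
largest expected loss among all distributions within Wasserstein distance
$\epsilon$ of the empirical one.

The inner maximization in their model is infinite dimensional. The theorem they
designate as their main result \cite[Theorem 3.2]{DZ20} replaces it by a
minimization over $N+1$ variables in an explicit box, and their cutting-plane
algorithm operates on that reformulation. One of these variables is the price
of transporting mass, and the best values of the other $N$ are determined by
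it. The theorem thus comes down to one question: \emph{what is the right price?}

Our answer is as follows. Move each observation to a new position without
exhausting the budget $\epsilon$. Take the amount by which the average loss
falls short of the worst case, and divide it by the unspent budget. The infimum
of these quotients is the right price.

\subsection{Related Work}

The proof in \cite{DZ20} establishes Lipschitz estimates for the loss, using a
perturbation bound from \cite{BS98}, and then quotes Luo and Mehrotra
\cite[Corollary 3.8]{LM17}. The work lies in that corollary. Luo and Mehrotra
approximate the ball from its interior, pass to a conic linear program over
measures, compute its dual, and bound the dual solutions in order to apply a
strong duality theorem. The box of variables originates in their paper. Other
proofs of Wasserstein duality use conic duality \cite{EK18}, Fenchel duality
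\cite{BM19}, or optimality conditions of the dual problem, from which Gao and
Kleywegt \cite{GK23} build nearly worst-case mixtures of two transports.

Closest to our work is the proof of Zhang, Yang and Gao \cite{ZYG22}, the
simplest we know. They regard the worst-case loss as a function of the radius,
show that it is increasing and concave, compute its Legendre transform, and
apply the biconjugation theorem. A semicontinuity and coercivity argument then
gives an optimal multiplier. We owe to them the view that the duality is one
dimensional, and our proof rests on the same underlying fact, that transport
plans can be mixed. We apply this fact once, at the given radius, to two finite
lists of points. That single step replaces the function of the radius, its
concavity, both transforms, and the attainment argument.

The device of choosing a slope as an infimum of quotients is classical. It is
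the one-dimensional extension step in the proof of the Hahn--Banach theorem
\cite[Theorem 3.2]{Rudin}, and it can also be seen as Fourier--Motzkin
elimination of one variable. Neither this device nor the duality identity is
new. Our contribution is the shorter route from one to the other.

\subsection{Contributions}

This paper offers the following.
\begin{itemize}
\item We give a short, self-contained proof of \cite[Theorem 3.2]{DZ20},
including the box constraints and attainment of the minimum over the new
variables. The whole proof is in Section~\ref{sec:main}.
\item We prove the theorem under fewer assumptions, with a formula for an
optimal multiplier.
\item We show that the shortcut does not depend on the nominal distribution
being empirical. It also gives the general coupling form of the duality in
\cite{ZYG22}.
\end{itemize}
The iteration bound and the excess risk bound of \cite{DZ20} are separate
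results, which we do not treat.

\section{Problem setting}

We write $[N]=\{1,\dots,N\}$, and $\norm{\cdot}$ is the Euclidean norm. The
model and the three numbered assumptions are those of \cite{DZ20}.
Table~\ref{tab:notation} collects the symbols that appear in the main proof.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
$\Theta$, $\cY$ & Parameter space and support of the observations\\
$l_K(\y,\theta)$ & Surrogate loss, with values in $[V_1,V_2]$\\
$\epsilon$ & Radius of the Wasserstein ball\\
$J(\theta)$ & Worst-case expected loss\\
$Z=(\z_1,\dots,\z_N)$ & New positions for the $N$ observations\\
$L(Z)$, $s(Z)$ & Average loss and unspent budget of $Z$\\
$t$ & Price of transport\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Multiobjective decision making problem}

For $\theta\in\Theta$, the decision maker minimizes a vector
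$\f(\x,\theta)=(f_1(\x,\theta),\dots,f_p(\x,\theta))^T$ of real-valued
objectives over
$X(\theta)=\{\x\in\bR^n_+:\mathbf{g}(\x,\theta)\le\mathbf{0}\}$. A
\emph{weight} is a vector $w\in\bR^p_+$ whose entries sum to one. It selects
the decisions
\[
S(w,\theta)=\operatorname*{arg\,min}_{\x\in X(\theta)}w^T\f(\x,\theta).
\]

\begin{assumption}\label{as:convex}
The set $\Theta\subseteq\bR^{n_\theta}$ is convex and compact. For each
$\theta\in\Theta$, the components of $\f(\cdot,\theta)$ and
$\mathbf{g}(\cdot,\theta)$ are convex on $\bR^n$.
\end{assumption}

\subsection{Inverse multiobjective optimization}

The learner fixes weights $w_1,\dots,w_K$ and observes
$\y_1,\dots,\y_N\in\cY$, where $\cY\subseteq\bR^n$ is the support of the
distribution of noisy decisions. The observations need not be distinct.

\begin{definition}
The \emph{surrogate loss} of $\theta$ at $\y$ is
\[
l_K(\y,\theta)=\min\Big\{\norm{\y-\x}^2:
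\x\in\textstyle\bigcup_{k\in[K]}S(w_k,\theta)\Big\}.
\]
\end{definition}

\begin{assumption}\label{as:bounded}
(a) Every $X(\theta)$ is compact with nonempty relative interior. There are
constants $B,R$ such that $\norm{\x}\le B$ on every $X(\theta)$ and
$\norm{\y}\le R$ on $\cY$.
(b) Every $f_l(\cdot,\theta)$ is strongly convex with parameter $\lambda_l>0$.
We put $\lambda=\min_l\lambda_l$.
\end{assumption}

\begin{assumption}\label{as:perturb}
There is $\kappa>0$ such that, for all weights $w$ and all
$\theta_1,\theta_2\in\Theta$, the function
$h=w^T\f(\cdot,\theta_1)-w^T\f(\cdot,\theta_2)$ is
$\kappa\norm{\theta_1-\theta_2}$-Lipschitz on $\cY$.
\end{assumption}

The theorem in \cite{DZ20} is stated under all three assumptions. Our proof
uses neither Assumption~\ref{as:bounded}(b) nor Assumption~\ref{as:perturb}.

\subsection{Wasserstein Ambiguity Set}

For Borel probability distributions $Q$ and $P_0$ on $\cY$, let $\Pi(Q,P_0)$ be
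the set of their couplings, and let
\[
\mathcal{W}(Q,P_0)=\inf_{\pi\in\Pi(Q,P_0)}\int\norm{\y-\y'}\,\pi(d\y,d\y').
\]
The ambiguity set of radius $\epsilon>0$ is
$\bB_\epsilon(P_0)=\{Q:\mathcal{W}(Q,P_0)\le\epsilon\}$. Its center will be the
empirical distribution $\widehat P_N=\frac1N\sum_{i\in[N]}\delta_{\y_i}$.

\section{Wasserstein distributionally robust IMOP}

We first prove the reformulation of the robust problem
\begin{equation}\label{eq:wro}\tag{WRO-IMOP}
\min_{\theta\in\Theta}J(\theta),\qquad
J(\theta)=\sup_{Q\in\bB_\epsilon(\widehat P_N)}
\bE_{\y\sim Q}\big[l_K(\y,\theta)\big].
\end{equation}
Two supplements follow, on the existence of an optimal $\theta$ and on other
nominal distributions. The main proof depends on neither.

\subsection{Semi-infinite reformulations}\label{sec:main}

As in \cite{DZ20}, put $V_1=0$, $V_2=(B+R)^2$ and
\[
\mathcal{V}=\big[V_1,\,(m+1)V_2-mV_1\big]^N\times
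\big[0,\,(V_2-V_1)/\epsilon\big].
\]
The constant $m$ is left unspecified in \cite{DZ20}, and is the sample size in
\cite{LM17}. We allow every $m\ge0$.

\begin{lemma}\label{lem:loss}
Under Assumptions \ref{as:convex} and \ref{as:bounded}(a), each
$l_K(\cdot,\theta)$ is a continuous function from $\cY$ to $[V_1,V_2]$.
\end{lemma}

\begin{proof}
A finite convex function on $\bR^n$ is continuous, so each $S(w_k,\theta)$ is
nonempty and compact. Thus $l_K(\y,\theta)$ is the squared distance from $\y$,
of norm at most $R$, to a fixed nonempty set of points of norm at most $B$.
\end{proof}

\begin{theorem}[Semi-infinite reformulation]\label{thm:main}
Let Assumptions \ref{as:convex} and \ref{as:bounded}(a) hold, and consider
\begin{equation}\label{eq:sip}
\begin{aligned}
\min_{\theta\in\Theta,\ \vv\in\mathcal{V}}\quad
&\epsilon\,v_{N+1}+\frac1N\sum_{i\in[N]}v_i\\
\text{s.t.}\quad
&\sup_{\y\in\cY}\big(l_K(\y,\theta)-v_{N+1}\norm{\y-\y_i}\big)\le v_i,
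\qquad i\in[N].
\end{aligned}
\end{equation}
For every fixed $\theta\in\Theta$, the minimum over $\vv$ is attained and
equals $J(\theta)$. Hence \eqref{eq:wro} and \eqref{eq:sip} are equivalent:
they have the same optimal value, and $\theta$ solves the former if and only if
$(\theta,\vv)$ solves the latter for some $\vv$.
\end{theorem}

\begin{proof}
Fix $\theta$, and write $\ell=l_K(\cdot,\theta)$ and $J=J(\theta)$. By
Lemma~\ref{lem:loss}, $J\in[V_1,V_2]$.

\medskip\noindent
\emph{Step 1: every feasible $\vv$ has objective value at least $J$.}
For $\y'\in\{\y_1,\dots,\y_N\}$ let
$\varphi(\y')=\sup_{\y\in\cY}(\ell(\y)-v_{N+1}\norm{\y-\y'})$, so that
$\varphi(\y_i)\le v_i$. Given $Q\in\bB_\epsilon(\widehat P_N)$, integrate the
inequality $\ell(\y)\le v_{N+1}\norm{\y-\y'}+\varphi(\y')$ against
$\pi\in\Pi(Q,\widehat P_N)$ and take the infimum over $\pi$. Since
$v_{N+1}\ge0$, this gives
$\bE_Q[\ell]\le\epsilon\,v_{N+1}+\frac1N\sum_i v_i$.

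\medskip\noindent
\emph{Step 2: the price.}
For $Z=(\z_1,\dots,\z_N)\in\cY^N$ define the average loss and the unspent
budget
\[
L(Z)=\frac1N\sum_{i\in[N]}\ell(\z_i),\qquad
s(Z)=\epsilon-\frac1N\sum_{i\in[N]}\norm{\z_i-\y_i}.
\]
Sending a fraction $\alpha\in[0,1]$ of the mass of each $\y_i$ to $\z_i$, and
the rest to $\z_i'$, costs $\epsilon-\alpha s(Z)-(1-\alpha)s(Z')$. So, by the
definition of $J$,
\begin{equation}\label{eq:mix}
\alpha s(Z)+(1-\alpha)s(Z')\ge0
\quad\Longrightarrow\quad
\alpha L(Z)+(1-\alpha)L(Z')\le J.
\end{equation}
Put
\begin{equation}\label{eq:price}
t=\inf_{Z':\ s(Z')>0}\ \frac{J-L(Z')}{s(Z')}.
\end{equation}
The numerators are nonnegative by \eqref{eq:mix} with $\alpha=0$, and
$Z'=(\y_1,\dots,\y_N)$ has $s(Z')=\epsilon$. Hence
$0\le t\le(V_2-V_1)/\epsilon$. We claim that
\begin{equation}\label{eq:key}
L(Z)+t\,s(Z)\le J\qquad\text{for every }Z.
\end{equation}
If $s(Z)>0$, this holds by \eqref{eq:price}. If $s(Z)\le0$, take any $Z'$ with
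$s(Z')>0$. The fraction $\alpha=s(Z')/(s(Z')-s(Z))\in(0,1]$ spends the budget
exactly, so \eqref{eq:mix} gives
\[
L(Z)-J\ \le\ \frac{1-\alpha}{\alpha}\big(J-L(Z')\big)
\ =\ -s(Z)\,\frac{J-L(Z')}{s(Z')}.
\]
As $-s(Z)\ge0$, taking the infimum over $Z'$ proves \eqref{eq:key}.

\medskip\noindent
\emph{Step 3: a feasible $\vv$ with objective value at most $J$.}
Let $v_{N+1}=t$ and $v_i=\sup_{\y\in\cY}(\ell(\y)-t\norm{\y-\y_i})$. Then
$V_1\le\ell(\y_i)\le v_i\le V_2$, so $\vv\in\mathcal{V}$ and $\vv$ is feasible.
Because $\z_1,\dots,\z_N$ vary independently, \eqref{eq:key} yields
\[
\epsilon\,v_{N+1}+\frac1N\sum_{i\in[N]}v_i
=\sup_{Z\in\cY^N}\big(L(Z)+t\,s(Z)\big)\le J.\qedhere
\]
\end{proof}

\begin{remark}
The only properties of $\ell$ used above are measurability and the bounds
$V_1\le\ell\le V_2$. In particular the theorem covers linear objectives, such
as the expected return in the portfolio experiment of \cite{DZ20}, which
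violates Assumption~\ref{as:bounded}(b).
\end{remark}

\subsection{Existence of an optimal parameter}

By Theorem~\ref{thm:main}, either both problems have an optimal solution or
neither has. Assumptions \ref{as:convex}--\ref{as:perturb} allow the second
case, as Section~\ref{sec:nonattain} shows, and the minima over $\theta$ must
then be read as infima. The following condition excludes that case. Its proof
is in the Appendix.

\begin{proposition}\label{prop:exist}
Let Assumptions \ref{as:convex} and \ref{as:bounded} hold. Suppose that
$X(\theta)=X$ does not depend on $\theta$, and that the Lipschitz bound in
Assumption~\ref{as:perturb} holds on $X$. Then $J$ is
$2(B+R)\kappa/\lambda$-Lipschitz, and both problems have optimal solutions.
\end{proposition}

\subsection{General nominal distributions}

The setting of \cite{ZYG22} is more general than ours, so one may ask whether
the proof above is shorter only because $\widehat P_N$ is discrete. In fact
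Step~2 works unchanged with couplings in place of lists of points. It gives the
following identity from \cite[Theorem 1]{ZYG22}, as we check in the Appendix.

\begin{proposition}\label{prop:general}
Let $P_0$ be a probability distribution on a measurable space $\Xi$, and let
$\epsilon>0$. Let $c:\Xi^2\to[0,\infty]$ and $\ell:\Xi\to\bR$ be measurable,
with $c(\y,\y)=0$ and $\bE_{P_0}[\ell^-]<\infty$, where
$\ell^-=\max(-\ell,0)$. Let $J$ be the supremum of $\bE_Q[\ell]$ over all $Q$
with $\bE_Q[\ell^-]<\infty$ and
$\inf_{\pi\in\Pi(Q,P_0)}\bE_\pi[c]\le\epsilon$. Then
\[
J=\min_{t\ge0}\Big\{\epsilon t+\sup_{\pi\in\Gamma}
\big(\bE_\pi[\ell(\y)]-t\,\bE_\pi[c(\y,\y')]\big)\Big\},
\]
where $\Gamma$ consists of the laws of pairs $(\y,\y')$ such that $\y'\sim P_0$
and both $\ell^-(\y)$ and $c(\y,\y')$ are integrable.
\end{proposition}

\begin{remark}
To move the supremum inside the expectation for a general $P_0$, one needs the
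interchangeability principle studied in \cite{ZYG22}. For $\widehat P_N$, the
equality in Step~3 does this job.
\end{remark}

\section{Examples}

Two examples with $n=1$ and $f_1(x,\theta)=f_2(x,\theta)=x^2$ illustrate the
proof and the scope of the statement.

\subsection{Computing the price}

Let $X(\theta)=\cY=[0,1]$, $N=1$, $y_1=0$ and $0<\epsilon<1$, so that
$\ell(y)=y^2$. The ball consists of the distributions with mean at most
$\epsilon$. Since $y^2\le y$, we have $J=\epsilon$, attained by
$(1-\epsilon)\delta_0+\epsilon\delta_1$. Our formulas give
\[
t=\inf_{0\le z<\epsilon}\frac{\epsilon-z^2}{\epsilon-z}=1,
\qquad v_1=\sup_{0\le y\le1}(y^2-y)=0,
\]
and $\epsilon t+v_1=J$. Moving the observation without splitting it achieves
only $\epsilon^2$, so the mixing in \eqref{eq:mix} cannot be omitted. See
\cite{GK23} for the general role of such splitting.

\subsection{A model with no optimal parameter}\label{sec:nonattain}

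Let $\Theta=[0,1]$, $\cY=\{0\}$ and
$\mathbf{g}(x,\theta)=(a(\theta)-x,\,x-2)^T$, where $a(0)=1$ and
$a(\theta)=\theta$ for $\theta>0$. Then $X(\theta)=[a(\theta),2]$, and
Assumptions \ref{as:convex}--\ref{as:perturb} hold with $h=0$. However,
$J(\theta)=l_K(0,\theta)=a(\theta)^2$ does not attain its infimum. The example
also shows that the Lipschitz continuity in $\theta$ asserted in
\cite[Lemma 3.1(c)]{DZ20} requires a further hypothesis, such as that of
Proposition~\ref{prop:exist}. Theorem~\ref{thm:main} is unaffected, since its
proof keeps $\theta$ fixed.

\section{Conclusions}

We have derived the semi-infinite reformulation of Dong and Zeng from one
observation: a mixture of two relocations of the data that stays within the
budget cannot exceed the worst-case loss. This gives the multiplier
\eqref{eq:price}, and with it equality of the optimal values, attainment in
$\vv$, and the box constraints.

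\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition \ref{prop:exist}}

\begin{proof}
This is the standard quadratic growth argument; compare
\cite[Proposition 6.1]{BS98}. Fix a weight $w$. For $j=1,2$, let $\x_j$ be the
unique minimizer of $F_j=w^T\f(\cdot,\theta_j)$ on the convex set $X$. By
strong convexity, both $F_1(\x_2)-F_1(\x_1)$ and $F_2(\x_1)-F_2(\x_2)$ are at
least $\frac\lambda2\norm{\x_1-\x_2}^2$. Adding them gives
\[
\lambda\norm{\x_1-\x_2}^2\le h(\x_2)-h(\x_1)
\le\kappa\norm{\theta_1-\theta_2}\,\norm{\x_1-\x_2}.
\]
Therefore, for $\y\in\cY$,
\[
\big|\norm{\y-\x_1}^2-\norm{\y-\x_2}^2\big|
\le2(B+R)\norm{\x_1-\x_2}
\le\frac{2(B+R)\kappa}{\lambda}\norm{\theta_1-\theta_2}.
\]
This bound survives the minimum over $w_1,\dots,w_K$, the expectation, and the
supremum over $Q$. So $J$ is Lipschitz and attains its minimum on the compact
set $\Theta$. Theorem~\ref{thm:main} then provides a solution of
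\eqref{eq:sip}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:general}}

\begin{proof}
For $\pi\in\Gamma$ put $L(\pi)=\bE_\pi[\ell(\y)]$ and
$s(\pi)=\epsilon-\bE_\pi[c]$. The expression in braces is
$G(t)=\sup_{\pi\in\Gamma}(L(\pi)+t\,s(\pi))$. For each admissible $Q$ and each
$\eta>0$, some $\pi\in\Gamma$ has first marginal $Q$ and $s(\pi)\ge-\eta$.
Hence $\bE_Q[\ell]\le G(t)+t\eta$, and so $J\le G(t)$ for all $t\ge0$. This
settles the case $J=\infty$.

Suppose $J<\infty$. The set $\Gamma$ is closed under mixing, so \eqref{eq:mix}
holds with elements of $\Gamma$ in place of $Z$ and $Z'$. The diagonal coupling
$\pi_0\in\Gamma$ has $s(\pi_0)=\epsilon$. Applying \eqref{eq:mix} to $\pi$ and
$\pi_0$ with a small $\alpha>0$ shows that every $L(\pi)$ is finite. Thus
\eqref{eq:price} defines a number $t\in[0,\infty)$. The proof of
\eqref{eq:key} used only \eqref{eq:mix} and \eqref{eq:price}, and it gives
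$G(t)\le J$.
\end{proof}

\end{document}
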